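# Privacy-Preserving Kickstarting with Black-Box Teachers: The Cost of Beating Output Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The kickstarting algorithm of Gohari, Chen, Wu, Hale and Topcu evaluates an $L$-Lipschitz teacher once and perturbs its policy, so that observations in $\mathbb R^d$ within distance $b$ are hard to distinguish. We ask how much accuracy a mechanism can gain if it still treats the teacher as a black box but may call it $Q$ times. If $d\to\infty$ and $\log Q=o(d)$, with the other parameters fixed, it gains nothing in the worst case: some output perturbation has the same accuracy and asymptotically the same privacy.

We then quantify the trade-off for $T$ policies over $m$ actions at one observation, with the Lipschitz condition and the error measured in the 1-norm. Put $N=m\sqrt T$ and $D=\max\{1,\sqrt{d/\log Q}\}$. For fixed $0<\epsilon\le1$ and $0<\delta\le\epsilon/4$, and for $LbN\le 1$, we prove three results: (i) every $(\epsilon,\delta)$-private mechanism has error $\Omega(Lb\min\{N,D\})$; (ii) once $Q$ exceeds a polynomial in $d,m,T$, a single batch of calls achieves error $O(Lb\min\{N,\sqrt{ND}\})$; and (iii) this rate is optimal for a single batch when $d\ge N^2\log(2N)$. In that range, beating output perturbation by a large constant factor requires $\exp(\Omega(d/N^2))$ calls, even adaptive ones. For large $N$, $\mathrm{poly}(d)\exp(O(d/N^2))$ calls suffice.

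## 1 Introduction

In kickstarting, a student learns from the policies that one or several trained teachers produce at its observations [2]. Gohari et al. [1] make these demonstrations differentially private with respect to small Euclidean changes in the observation. They bound the change in the policy through the teacher's Lipschitz constant and mask it with the Dirichlet mechanism [3]. They point out that their method needs no access to the teacher's internal model.

A mechanism can do much more than this without opening the teacher. It can probe nearby observations, estimate gradients, and shape its noise to the directions in which the policy moves. The standard mechanisms for this privacy notion make one call and perturb either the output or the input [4, 5]. We study what further calls can buy.

Our first contribution is a lower bound. Theorem 1 turns any black-box mechanism with a limited number of calls into an output perturbation. It holds for every norm and all privacy parameters, so it covers the setting of [1], and its loss vanishes as the observation dimension grows. Corollary 1 deduces that, for the privacy parameters in the abstract, the better of input and output perturbation is optimal up to a factor $O(\sqrt{\log Q})$. This holds even though the mechanism is promised that the teacher is Lipschitz.

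Our second contribution shows that this barrier ends where Corollary 1 stops ruling out a gain. Theorem 2 constructs a mechanism whose error, for fixed privacy parameters, is the geometric mean of the output-perturbation error $LbN$ and of $LbD$. It makes all its calls in one batch. Theorem 3 proves that no such mechanism improves on both this rate and output perturbation when $d\ge N^2\log(2N)$.

The table summarizes the results for fixed $\epsilon\le1$ and $0<\delta\le\epsilon/4$, assuming $LbN\le1$, $d\ge N^2\log(2N)$, and $Q$ at least a fixed polynomial in $d$.

| Access to the teacher | Optimal error, divided by $Lb$ |
|---|---|
| Adaptive calls, $\log Q\le d/N^2$ | $\Theta(N)$ |
| One batch, $d/N^2\le\log Q\le d$ | $\Theta\big(\sqrt N\,(d/\log Q)^{1/4}\big)$ |
| Adaptive calls, $\log Q\ge d$ | $\Theta(\sqrt N)$ |

For adaptive calls in the middle range, our upper and lower bounds do not match. We count calls only and make no claim of computational efficiency.

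## 2 Preliminaries

This section fixes the notation, the access model and the privacy requirement.

### 2.1 Notation

We write $\Delta_m$ for the unit simplex in $\mathbb R^m$, where $m\ge2$, and $\Delta_{m,\eta}$ for its points with all entries at least $\eta$. The Euclidean norm is $|\cdot|$, and $\mathbb B(x,r)$ is a closed Euclidean ball. Projection onto an interval $I$ is $\mathrm{clip}_I$, and TV is total variation distance. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between uses.

We use two standard facts about a uniform point $\theta$ on the unit sphere of $\mathbb R^d$ [17, 18]. For every unit vector $v$, every subset $\mathcal G$ of the sphere of measure at least $1/2$, and every $t\ge0$,
$$
\mathbb P(\langle\theta,v\rangle\ge t)\le e^{-dt^2/2},\qquad
\mathbb P(\mathrm{dist}(\theta,\mathcal G)>t)\le2e^{-dt^2/4}. \tag{1}
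$$

### 2.2 Problem Statement

A *teacher* is an $L$-Lipschitz map $f$ from Euclidean $\mathbb R^d$ to a convex subset $\mathcal C$ of a finite-dimensional normed space. In [1], $\mathcal C=\Delta_{m,\eta}$ with the 2-norm.

**Definition 1 (black-box mechanism).** A *$Q$-call mechanism* receives an observation $x$, calls $f$ at no more than $Q$ adaptively chosen points, and produces a random output $M^f(x)$. A call returns the value of $f$ and any derivatives that exist at that point. The calls are not published. A *batch* mechanism chooses all its points before seeing any answer.

We take $Q\ge2$ throughout. Outside Theorem 1, we use
$$
\mathcal C=(\Delta_m)^T,\qquad \|\pi\|=\max_{t\le T}\|\pi_t\|_1 .
$$
Thus $T$ policies are shared at the same observation, as in kickstarting with several teachers, and $T=1$ is a single demonstration. The error of a mechanism is
$$
\mathrm{err}(M)=\sup_{f,x}\ \max_{t\le T}\ \mathbb E\,\|M^f_t(x)-f_t(x)\|_1 .
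$$
We keep the notation
$$
N=m\sqrt T,\qquad D=\max\{1,\sqrt{d/\log Q}\}.
$$

### 2.3 Differential Privacy

**Definition 2 ($(\epsilon,\delta)$-privacy).** A mechanism is *$(\epsilon,\delta)$-private at radius $b$* if, for every teacher $f$, all $|x-x'|\le b$, and every event $S$,
$$
\mathbb P(M^f(x)\in S)\le e^\epsilon\,\mathbb P(M^f(x')\in S)+\delta .
$$

This is the notion used in [1]. It compares observations for a fixed teacher, and we make no claim about the teacher's training set.

Outside Theorem 1, we assume $0<\epsilon\le1$ and $0<\delta\le\epsilon/4$, and we put
$$
B=b\lfloor1/\epsilon\rfloor\ge\frac b{2\epsilon},\qquad
\lambda=\log\frac{12}\delta,\qquad
\sigma=\frac{4b\sqrt\lambda}{\epsilon}.
$$
Adjacent observations give outputs within TV distance $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le3\epsilon/4$. By the triangle inequality, every $(\epsilon,\delta)$-private mechanism is therefore
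$$
(0,3/4)\text{-private at radius }B. \tag{2}
$$

Let $\varphi_x$ be the density of $\mathcal N(x,\sigma^2I)$. Under $\varphi_x$, the variable $\log(\varphi_x/\varphi_{x'})$ is Gaussian with variance $|x-x'|^2/\sigma^2$ and mean half that. Hence
$$
\mathbb P_{z\sim\varphi_x}\big(\varphi_x(z)>e^{\epsilon/2}\varphi_{x'}(z)\big)\le e^{-\lambda}\qquad\text{if }|x-x'|\le b. \tag{3}
$$
This gives the two standard private mechanisms.

- *Output perturbation* adds Gaussian noise of standard deviation $L\sigma\sqrt T$ to every entry of $f(x)$ and projects each policy onto $\Delta_m$ in the 1-norm. Its error is at most $2L\sigma N$.
- *Input perturbation* returns $f(z)$ for $z\sim\varphi_x$. Its error is at most $L\sigma\sqrt d$.

## 3 Black-Box Teachers with Few Calls

In this section, we reduce black-box mechanisms to output perturbation. Consider a teacher that is constant except for a cone-shaped bump centered at the current observation. Two such teachers, centered at adjacent observations, can be glued across a slab with a random normal. From either center, the slab is very hard to find. The mechanism must therefore behave on each side as if the other side did not exist, and it must still be private.

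**Theorem 1.** *Let $\mathcal C$ be a convex subset of a finite-dimensional normed space, and let $\epsilon,\delta\ge0$. Let $M$ be a $Q$-call mechanism that is $(\epsilon,\delta)$-private at radius $b$. Fix $\pi^0\in\mathcal C$, $A>0$ and $0<\xi<1/4$, and put*
$$
\beta=Q\exp\left(-\frac{d\,\xi^2}{2\,(1+A/(\xi Lb))^2}\right).
$$
*There is a randomized map $K$ on $\{\pi\in\mathcal C:\|\pi-\pi^0\|\le A\}$ with the following properties.*

*(a) The law of $K(\pi)$ is a mixture of laws of $M^f(x)$, over teachers $f$ and observations $x$ with $f(x)=\pi$. In particular, $K$ inherits every worst-case accuracy guarantee of $M$.*

*(b) If $\|\pi-\pi'\|\le(1-4\xi)Lb$, then for every event $S$,*
$$
\mathbb P(K(\pi)\in S)\le e^\epsilon\,\mathbb P(K(\pi')\in S)+\delta+3e^\epsilon\beta .
$$

*Proof.* Let $R=A/(\xi L)$ and define the $\xi L$-Lipschitz teacher
$$
g_{x,\pi}(w)=\pi^0+\big(1-|w-x|/R\big)_+(\pi-\pi^0).
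$$
Draw $X\sim\mathcal N(0,(b/\beta)^2I)$ and set $K(\pi)=M^{g_{X,\pi}}(X)$. Property (a) is immediate.

For (b), draw an independent uniform unit vector $\theta$. Put $X'=X+b\theta$, $g=g_{X,\pi}$ and $g'=g_{X',\pi'}$. Define
$$
f=(1-\phi)g+\phi g',\qquad
\phi(w)=\mathrm{clip}_{[0,1]}\frac{\langle\theta,w-X\rangle-\xi b}{(1-2\xi)b}.
$$
The map $f$ takes values in $\mathcal C$. At every point, $\|g-g'\|\le\|\pi-\pi'\|+Ab/R\le(1-3\xi)Lb$. The Lipschitz constant of $f$ is thus at most
$$
\xi L+\frac{1-3\xi}{1-2\xi}L\le L,
$$
so $f$ is a teacher.

The maps $f$ and $g$ agree in a neighborhood of $w$ unless
$$
|w-X|\le R+b\quad\text{and}\quad\langle\theta,w-X\rangle\ge\xi b. \tag{4}
$$
All calls in the run $M^g(X)$ are independent of $\theta$. By (1) and a union bound, the probability that one of them satisfies (4) is at most $\beta$. If none does, the run $M^f(X)$ with the same coins is identical, by induction on the calls. So the law of $M^f(X)$ is within TV distance $\beta$ of that of $K(\pi)$.

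The definition of $f$ is unchanged when $(X,\pi,\theta)$ is exchanged with $(X',\pi',-\theta)$. By the choice of the variance of $X$, the law of $(X',-\theta)$ is within TV distance $\beta$ of that of $(X,\theta)$. The same argument therefore puts the law of $M^f(X')$ within $2\beta$ of that of $K(\pi')$.

Apply Definition 2 to $f,X,X'$ for each value of $(X,\theta)$, and average. This gives
$$
\mathbb P(K(\pi)\in S)\le\beta+e^\epsilon\big(\mathbb P(K(\pi')\in S)+2\beta\big)+\delta. \qquad\square
$$

**Remark.** Let $\mathcal C$ be bounded, as in [1], and let $A$ be its diameter. Fix $L,b,\epsilon,\delta$, and let $d\to\infty$ with $\log Q=o(d)$. The choice $\xi=(\log Q/d)^{1/5}$ gives $\beta\to0$. The output perturbation $K\circ f$ is then $(\epsilon,\delta+o(1))$-private at radius $(1-o(1))b$, and its worst-case error is at most that of $M$. The theorem does not say which output perturbation is best.

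To obtain explicit rates, we need a hard family of policies. Let $\pi^0$ consist of $T$ uniform policies. Let $n$ be the largest power of two with $n\le T$, and let $H_1,\dots,H_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Put $\nu=\lfloor m/2\rfloor n$, and split each $s\in[-1,1]^\nu$ into blocks $s^1,\dots,s^{\lfloor m/2\rfloor}$ of length $n$.

For $0<\gamma\le1/2$, define $\Pi(s)\in\mathcal C$ as follows. For $t\le n$, the entries $2i-1$ and $2i$ of its $t$-th policy are
$$
\frac{1\pm\gamma\,\chi_t(s^i)}m,\qquad\text{where}\quad
\chi_t(a)=\mathrm{clip}_{[-1,1]}\frac{\langle H_t,a\rangle}{4\sqrt n}.
$$
All other entries equal $1/m$. Since $n>T/2$,
$$
\|\Pi(s)-\pi^0\|\le\gamma,\qquad
\|\Pi(s)-\Pi(s')\|\le\frac{\gamma}{\sqrt2\,N}\|s-s'\|_1 . \tag{5}
$$
We call two elements of $\{\pm1\}^\nu$ *neighbors* if they differ in one coordinate. The next lemma is a standard reconstruction argument, proved in the Appendix.

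**Lemma 1.** *Let $P_s$, for $s\in\{\pm1\}^\nu$, be laws of a tuple of policies $\hat\pi$. If $\mathrm{TV}(P_s,P_{s'})\le7/8$ for all neighbors, then $\mathbb E_{P_s}\|\hat\pi_t-\Pi(s)_t\|_1\ge\gamma/1536$ for some $s$ and $t$.*

**Corollary 1.** *For $0<\epsilon\le1$ and $0<\delta\le\epsilon/4$, every $(\epsilon,\delta)$-private $Q$-call mechanism satisfies*
$$
\mathrm{err}(M)\ge c\min\Big\{1,\ \frac{Lb}{\epsilon}N,\ \frac{Lb}\epsilon D\Big\}.
$$

*Proof.* Suppose first that $D\ge300$, and let $\gamma=\min\{1/2,\ LBN/4,\ LBD/300\}$. Using (2), apply Theorem 1 with privacy parameters $(0,3/4)$, radius $B$, $A=\gamma$ and $\xi=1/8$. Since $1+8\gamma/(LB)\le9D/300$, we get $\beta\le Q^{-7}\le1/24$.

By (5), neighbors satisfy $\|\Pi(s)-\Pi(s')\|\le LB/2$. Thus the laws of $K(\Pi(s))$ satisfy Lemma 1, and property (a) gives $\mathrm{err}(M)\ge\gamma/1536$.

If $D<300$, take a teacher that moves along a segment of length $\ell=\min\{1/3,LB\}$ between two observations at distance $B$. By (2), the errors at these observations sum to at least $\ell/4$. $\square$

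**Remark.** The proof also applies when the Lipschitz condition and the error use the 2-norm, as in [1]. Take $A=\gamma/\sqrt m$ and $\gamma=\min\{1/2,\ LBN/4,\ \sqrt m\,LBD/300\}$, and use $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt m$. The bound becomes $c\min\{m^{-1/2},\ Lb\sqrt{mT}/\epsilon,\ LbD/\epsilon\}$. Its middle term is again the error of Gaussian output perturbation, up to a factor $O(\sqrt\lambda)$.

## 4 Black-Box Teachers with Many Calls

In this section, we construct a mechanism that uses additional calls. One batch of calls determines a smoothed version of the teacher on a whole ball around $x$. We first design a private selection rule that needs only approximate scores on such a ball. It behaves like an exponential mechanism whose inverse temperature grows linearly with the radius of the ball.

Fix a finite set $\mathcal Y$ and a radius $r>0$, and put
$$
p=1+\frac{45\lambda^{3/2}\sqrt T}{\epsilon},\qquad \kappa=\frac r{8L\sigma^2}.
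$$
A *table at $x$* is a family of $L$-Lipschitz scores $q_{t,y}:\mathbb B(x,r)\to\mathbb R$, for $t\le T$ and $y\in\mathcal Y$. Two tables are *compatible* if, on their respective balls, both are uniformly within $1/(2\kappa)$ of one family of $L$-Lipschitz functions on $\mathbb R^d$.

**Lemma 2.** *There is a randomized rule that maps $x$ and a table at $x$ to $(Y_1,\dots,Y_T)\in\mathcal Y^T$ and has the following properties.*

*(i) With $\mathrm{gap}_t(y)=\max_{y'}q_{t,y'}(x)-q_{t,y}(x)$,*
$$
\mathbb P(Y_t=y)\le2\exp\Big(-\frac\kappa p\big(\mathrm{gap}_t(y)-Lr\big)\Big).
$$

*(ii) For compatible tables at $x$ and $x'$ with $|x-x'|\le b$, the two output laws satisfy the inequality of Definition 2 with parameters $(\epsilon,5e^{-\lambda})$.*

*Proof.* **The rule.** Fix $t$ and omit it from the notation. For each $y$, let $\mu_y$ be a probability measure on $\mathbb B(x,r)$ with $\mu_y(\{x\})\ge1/2$. Set
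$$
u_y(z)=\int e^{\kappa q_y(a)}\sqrt{\varphi_a(z)}\,\mu_y(da),\qquad
P(y\mid z)=\frac{u_y(z)^{1/p}}{\sum_{y'}u_{y'}(z)^{1/p}} .
$$
Choose the measures to maximize
$$
\mathbb E_{z\sim\varphi_x}\log\sum_yu_y(z)^{1/p}.
$$
The feasible set is convex and weakly compact, and the objective is continuous by dominated convergence. A maximizer therefore exists, and the measurable maximum theorem lets us choose it measurably.

The rule solves this problem for each $t$ and draws a single $z\sim\varphi_x$. Given $z$, it draws $Y_t\sim P_t(\cdot\mid z)$ independently over $t$.

Let $\tilde u$ come from any other feasible measures. Differentiating the objective along the segment from $u$ to $\tilde u$ gives
$$
\mathbb E_{z\sim\varphi_x}\sum_yP(y\mid z)\frac{\tilde u_y(z)}{u_y(z)}\le1. \tag{6}
$$
Differentiation under the expectation is valid because $\tilde u_y/u_y$ grows at most exponentially in $|z|$.

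Put $v_y=e^{\kappa q_y(x)}\sqrt{\varphi_x}$. We will use
$$
u_y\ge v_y/2,\qquad \int\sqrt{\varphi_a\varphi_x}=e^{-|a-x|^2/(8\sigma^2)}. \tag{7}
$$

**Accuracy.** Let $y^*$ maximize $q_y(x)$. By (7), $P(y\mid z)\le(2u_y/v_{y^*})^{1/p}$. By (7) and the Lipschitz condition, $\mathbb E[u_y/v_{y^*}]\le e^{\kappa(Lr-\mathrm{gap}(y))}$. Jensen's inequality gives (i).

**Comparing two tables.** Primes denote the objects built at $x'$. Define
$$
V(z)=\sum_yP(y\mid z)\frac{u'_y(z)}{u_y(z)},\qquad
V'(z)=\sum_yP'(y\mid z)\frac{u_y(z)}{u'_y(z)} .
$$
We claim that
$$
\mathbb E_{\varphi_x}V\le4e,\qquad\mathbb E_{\varphi_{x'}}V'\le4e. \tag{8}
$$
By symmetry, it suffices to prove the first bound. Split $\mu'_y$ into its parts inside and outside $\mathbb B(x,r)$.

For the inside part, halve it and put the remaining mass at $x$. This gives a feasible measure at $x$, with associated function $\tilde u_y$. The tables differ by at most $1/\kappa$ on their common domain, so the inside part of $u'_y$ is at most $2e\,\tilde u_y$. By (6), it contributes at most $2e$ to $\mathbb EV$.

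For the outside part, (7) and $p>1$ give
$$
\frac{P(y\mid z)}{u_y(z)}\le\frac{2\,\omega_y}{v_y(z)},\qquad
\omega_y=\frac{e^{\kappa q_y(x)/p}}{\sum_{y'}e^{\kappa q_{y'}(x)/p}} .
$$
If $a\in\mathbb B(x',r)$ and $|a-x|>r=8\kappa L\sigma^2$, then compatibility and (7) give
$$
\mathbb E_{\varphi_x}\frac{e^{\kappa q'_y(a)}\sqrt{\varphi_a}}{v_y}
\le\exp\Big(1+\kappa L|a-x|-\frac{|a-x|^2}{8\sigma^2}\Big)\le e .
$$
The weights $\omega_y$ sum to one and do not depend on $z$. The outside part thus also contributes at most $2e$, which proves (8).

**Privacy.** Restore the index $t$. Call $z$ *good* if
$$
\varphi_x(z)\le e^{\epsilon/2}\varphi_{x'}(z),\qquad
\frac1T\sum_tV_t(z)\le e^{2\lambda},\qquad
\frac1T\sum_tV'_t(z)\le e^{2\lambda}.
$$
Since $4e\le e^\lambda$, (3), (8) and Markov's inequality show that $z\sim\varphi_x$ is good except with probability $(2+e^{1/2})e^{-\lambda}\le4e^{-\lambda}$. Here the first condition is used to transfer the third from $\varphi_{x'}$ to $\varphi_x$.

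Fix a good $z$, and let $\ell_t=\log\big(P_t(\cdot\mid z)/P'_t(\cdot\mid z)\big)$. The normalizing sums cancel in the product
$$
\mathbb E_{P'_t}[e^{p\ell_t}]\ \mathbb E_{P_t}[e^{-p\ell_t}]=V_tV'_t=:e^{k_t}.
$$
Lemma 3 in the Appendix shows that $k_t\ge0$ and that, for $0<\alpha\le(p-1)/2$,
$$
\log\mathbb E_{P_t}e^{(\alpha-1)\ell_t}\le\frac{2\alpha^2(k_t+4)^2}{(p-1)^2}.
$$
As $z$ is good, $T^{-1}\sum_te^{k_t/2}\le e^{2\lambda}$. The function $s\mapsto(2\log s+4)^2$ is increasing and concave on $[1,\infty)$, so
$$
\sum_t(k_t+4)^2\le T(4\lambda+4)^2\le36T\lambda^2 .
$$
Take $\alpha=1+4\lambda/\epsilon\le5\lambda/\epsilon$. By conditional independence and the choice of $p$,
$$
\mathbb E\Big[e^{(\alpha-1)\sum_t\ell_t(Y_t)}\,\Big|\,z\Big]\le e^\lambda .
$$
Hence $\sum_t\ell_t(Y_t)>\epsilon/2$ with conditional probability at most $e^{-\lambda}$.

Altogether, the likelihood ratio of $(z,Y_1,\dots,Y_T)$ exceeds $e^\epsilon$ with probability at most $5e^{-\lambda}$. This implies (ii). $\square$

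We now fill in the tables from calls to the teacher.

**Theorem 2.** *Let $0<\epsilon\le1$, $0<\delta\le\epsilon/4$, and $Q\ge(dmT\log(1/\delta)/\epsilon)^C$. There is an $(\epsilon,\delta)$-private batch mechanism that uses at most $Q$ values of the teacher, outputs policies in $\Delta_m$, and has*
$$
\mathrm{err}(M)\le C\,\frac{\log^{5/4}(1/\delta)}{\epsilon^{3/2}}\;Lb\sqrt{ND}.
$$

*Proof.* Choose
$$
r=\sigma\sqrt{\frac{pm}D},\qquad
h=\frac{pm}\kappa=8LrD,\qquad
\rho=\frac{2rD}{\sqrt d},\qquad
\zeta=\frac1{6\kappa}=\frac h{6pm}.
$$
Then $Lr\le h/8$, $L\rho\sqrt d=h/4$, and $r^2/\rho^2\le\frac14\log Q$. Let $\bar f(a)=\mathbb Ef(a+\rho g)$, where $g\sim\mathcal N(0,I)$. This map is $L$-Lipschitz and lies within $h/4$ of $f$.

**Estimation.** Take a $(\zeta/L)$-net $\mathcal W$ of $\mathbb B(x,r)$ with at most $(1+2Lr/\zeta)^d\le(3pm)^d$ points. For $w\in\mathcal W$ and $v=(w-x)/\rho$, the random vector
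$$
\big(f(x+\rho g)-f(x)\big)\,e^{\langle v,g\rangle-|v|^2/2}
$$
has mean $\bar f(w)-f(x)$. Each of its entries has second moment at most
$$
L^2\rho^2e^{|v|^2}(d+4|v|^2)\le Q^{1/4}h^2 .
$$

For a variable of variance at most $s^2$, the median-of-means estimator has error at most $a\le s$, except with probability $\beta\le1/2$, from $O(s^2a^{-2}\log(1/\beta))$ samples [19]. Apply it to every entry and every $w$, with $a=\zeta/m$ and the same samples of $g$. By a union bound,
$$
O\big(Q^{1/4}p^2m^4\,[\lambda+\log(mT)+d\log(3pm)]\big)
$$
calls give estimates with $\|\hat f(w)-\bar f(w)\|\le\zeta$ for all $w\in\mathcal W$, except with probability $e^{-\lambda}$. Call this event *success*. The calls, including one at $x$, form a single batch. Their number is at most $Q$ by the hypothesis on $Q$.

Whenever $\|\hat f(w)-f(x)\|>h$, reset $\hat f(w)$ to $f(x)$. No reset occurs on success, since $Lr+h/4+\zeta<h$.

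**Selection.** Let $\mathcal Y$ be a fixed maximal $h$-separated subset of $\Delta_m$ in the 1-norm. The mechanism runs Lemma 2 on the table
$$
q_{t,y}(a)=\max_{w\in\mathcal W}\big(-\|\hat f_t(w)-y\|_1-L|a-w|\big).
$$

**Privacy.** On success, this table is within $3\zeta=1/(2\kappa)$ of the functions $-\|\bar f_t(\cdot)-y\|_1$, which do not depend on $x$. Any two successful tables are therefore compatible. Averaging Lemma 2(ii) over successful samples and adding the two failure probabilities gives privacy with parameters $\epsilon$ and $(5+1+e)e^{-\lambda}\le\delta$.

**Accuracy.** With or without success, $q_{t,y}(x)$ is within $h+Lr\le2h$ of $-\|f_t(x)-y\|_1$. Some point of $\mathcal Y$ is within $h$ of $f_t(x)$. Lemma 2(i) thus gives
$$
\mathbb P(Y_t=y)\le2\exp\big(-m(\|y-f_t(x)\|_1/h-6)\big).
$$
By comparing volumes, at most $(2j+1)^m$ points of $\mathcal Y$ lie within $jh$ of $f_t(x)$. The error therefore lies in $[(j-1)h,jh)$ with probability at most $2\big((2j+1)e^{7-j}\big)^m$.

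Summing over $j$ beyond an absolute constant shows that the expected error is $O(h)$. Since $h=8L\sigma\sqrt{pmD}$, the theorem follows. $\square$

## 5 Optimality for a Single Batch

In this section, we match Theorem 2. We place the hard family in a random subspace, of which a batch of calls sees only a small part. The policies then need to be Lipschitz only on that part.

**Theorem 3.** *Let $0<\epsilon\le1$, $0<\delta\le\epsilon/4$, and $d\ge N^2\log(2N)$. Every $(\epsilon,\delta)$-private batch mechanism with $Q$ calls satisfies*
$$
\mathrm{err}(M)\ge c\min\Big\{1,\ \frac{Lb}\epsilon N,\ \frac{Lb}\epsilon\sqrt{ND}\Big\}.
$$
*Every $(\epsilon,\delta)$-private mechanism, even one that knows $f$ entirely, has error at least $c\min\{1,Lb\sqrt N/\epsilon\}$.*

*Proof.* Note that $\nu\le N^2/4\le d/4$. For $s\in\{\pm1\}^\nu$, let $v_s=Bs/2$, so that neighbors are at distance $B$. For $w\in\mathbb R^\nu$, define
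$$
G(w)=\Pi(\psi(w)),\qquad\psi(w)_j=\mathrm{clip}_{[-1,1]}(4w_j/B).
$$
Then $G(v_s)=\Pi(s)$. For $r>0$, consider the convex set
$$
E_s=v_s+[-B/8,B/8]^\nu+\mathbb B(0,r).
$$
If $w\in E_s$, then $\psi(w)$ differs from $s$ in at most $64r^2/B^2$ coordinates. For $w,w'\in E_s$, the Cauchy–Schwarz inequality therefore gives $\|\psi(w)-\psi(w')\|_1\le32\sqrt2\,rB^{-2}|w-w'|$. By (5),
$$
G\text{ is }\frac{32\gamma r}{NB^2}\text{-Lipschitz on each }E_s. \tag{9}
$$

**Unrestricted access.** Take $r=B\sqrt N/4$ and $\gamma=\min\{1/2,\ LB\sqrt N/12\}$. On the first $\nu$ coordinates of the observation, let
$$
f(w)=\pi^0+\Big(1-\min_s|w-v_s|/r\Big)_+\big(G(w)-\pi^0\big).
$$
On the open set where the cutoff is positive, (9) shows that $f$ is locally Lipschitz with constant $\gamma/r+32\gamma r/(NB^2)\le L$. It is continuous, and constant off that set, so it is $L$-Lipschitz everywhere. Also $f(v_s)=\Pi(s)$.

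Now (2) and Lemma 1 prove the second assertion. They also prove the first when $D<60$.

**The teachers for a batch.** Suppose $D\ge60$, and put
$$
\gamma=\min\Big\{\frac12,\ \frac{LBN}{256},\ \frac{LB\sqrt{ND}}{60}\Big\},\quad
R=\frac{2\gamma}L,\quad\omega=\frac6D,\quad r=2B+2\omega R.
$$
Let $U:\mathbb R^\nu\to\mathbb R^d$ be a uniformly random linear isometry. Let $o$ be an independent isotropic Gaussian vector, and set $x_s=o+Uv_s$. Take the variance of $o$ so large that, for every $s$, the laws of $(x_s,U)$ and $(o,U)$ are within TV distance $1/32$.

Writing $\mathrm{proj}_s$ for the Euclidean projection onto $E_s$, define
$$
f_s(w)=\pi^0+\Big(1-\frac{|(I-UU^\top)(w-o)|}R\Big)_+
\Big(G\big(\mathrm{proj}_s\,U^\top(w-o)\big)-\pi^0\Big).
$$
By (5) and (9), its Lipschitz constant is at most
$$
\frac L2+\frac{64\gamma}{NB}+\frac{128\,\omega\gamma^2}{LNB^2}\le L .
$$
So $f_s$ is a teacher, and $f_s(x_s)=\Pi(s)$.

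**What a batch sees.** Let $\mathcal G$ be the set of unit vectors whose first $\nu$ coordinates have Euclidean norm at most $3/4$ and absolute values at most $B/(16R)$. By Markov's inequality, the first condition fails on a set of measure at most $4/9$. By (1) and $R\le BN/128$, the second fails on a set of measure at most
$$
2\nu\exp\Big(-\frac{dB^2}{512R^2}\Big)\le2\nu(2N)^{-32}\le\frac1{18}.
$$
Thus $\mathcal G$ has measure at least $1/2$. By (1), a uniform unit vector is within $\omega\le1/10$ of $\mathcal G$, except with probability $2Q^{-9}\le1/(32Q)$.

For fixed $a\neq0$, the vector $U^\top a/|a|$ is distributed as the first $\nu$ coordinates of a uniform unit vector. Hence, except with probability $1/(32Q)$:

- if $|a|\ge2R$, then $|U^\top a|\le0.85|a|$, and so $|(I-UU^\top)a|>R$;
- if $|a|<2R$, then $U^\top a\in[-B/8,B/8]^\nu+\mathbb B(0,2\omega R)$.

Let $s,s'$ be neighbors, and run the mechanism at $x_{s'}$. The offsets $a=w-x_{s'}$ of its calls depend only on $x_{s'}$ and its coins. All of them therefore have the property above, except with probability $1/32+1/32$.

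In the first case, $f_s$ and $f_{s'}$ both equal $\pi^0$ near $w$. In the second, $U^\top(w-o)$ is interior to both $E_s$ and $E_{s'}$, so the two teachers again agree near $w$. Averaging over $(o,U)$, we obtain
$$
\mathrm{TV}\big(M^{f_s}(x_{s'}),M^{f_{s'}}(x_{s'})\big)\le\frac1{16},\qquad
\mathrm{TV}\big(M^{f_s}(x_s),M^{f_s}(x_{s'})\big)\le\frac34,
$$
where the second bound is (2). Lemma 1, applied to the laws of $M^{f_s}(x_s)$, gives $\mathrm{err}(M)\ge\gamma/1536$. $\square$

Solving the three bounds for $Q$ gives the cost of improving on output perturbation by a factor $J$.

**Corollary 2.** *Fix $0<\epsilon\le1$ and $0<\delta\le\epsilon/4$, and let $c,C$ depend on them. Suppose that $LbN\le1$, $d\ge N^2\log(2N)$, and $C\le J\le\sqrt N/C$. Let $Q_{\rm adapt}$ and $Q_{\rm batch}$ be the least $Q\ge2$ for which an $(\epsilon,\delta)$-private mechanism of each kind has error at most $LbN/J$. Then*
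$$
c\,\frac{J^2d}{N^2}\le\log Q_{\rm adapt}\le\log Q_{\rm batch},\qquad
c\,\frac{J^4d}{N^2}\le\log Q_{\rm batch}\le C\Big(\frac{J^4d}{N^2}+\log d\Big).
$$

*Proof.* Corollary 1 forces $D=O(N/J)$. For a batch, Theorem 3 forces $D=O(N/J^2)$. Conversely, Theorem 2 reaches the target once $D$ is at most a small constant times $N/J^2$ and $Q\ge d^C$. The restriction $J\le\sqrt N/C$ makes this compatible with $D\ge1$. $\square$

**Remark.** The teachers used in Corollary 1 and Theorem 3 can be taken with all their policies in $\Delta_{m,1/(2m)}$. These lower bounds therefore persist on the restricted simplex of [1] for every $\eta\le1/(2m)$.

## 6 Conclusions and Discussions

For high-dimensional observations, the design of [1], which evaluates the teacher once and perturbs the result, loses essentially nothing in the worst case against any black-box mechanism with subexponentially many calls. With enough calls, the factor $m\sqrt T$ in the 1-norm error falls to its square root. Under the hypotheses of Corollary 2, the gain begins when $\log Q$ is of order $d/(m^2T)$, up to an additive $O(\log d)$.

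Two gaps remain. For adaptive calls, the exponent of $J$ in Corollary 2 lies between 2 and 4, and we have not determined it. The upper bound also scales as $\epsilon^{-3/2}\log^{5/4}(1/\delta)$ while the lower bounds scale as $\epsilon^{-1}$, so they match only for fixed privacy parameters.

The lower bounds concern mechanisms that must work for every Lipschitz teacher. They do not exclude gains for a restricted architecture, and the bounds on calls do not apply to a mechanism that reads the network's weights.

## 7 Related Works

Tian and Tandon [4] study Definition 2 under the name inference privacy. They propose input perturbation and Lipschitz-calibrated output perturbation, and compare them experimentally. Lipschitz-calibrated noise is also the basic mechanism of geo-privacy [5]. We know of no earlier bound relating the accuracy of such mechanisms to their number of calls.

The closest lower bound is due to Kornowski and Shamir [6]. They show that a black-box procedure for smoothing Lipschitz functions must lose roughly $\sqrt{d/\log Q}$ in the smoothness constant. We use the same device of hiding a random direction, which is familiar from oracle lower bounds in optimization [7]. Their result does not imply ours, because a private mechanism need not compute a smooth approximation.

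Ullman [8] shows, under cryptographic assumptions, that efficient mechanisms cannot answer substantially more general counting queries than independent noise allows. Theorem 1 is an unconditional statement in a similar spirit for a different model. Work on Lipschitz filters and privacy wrappers [9, 10] also counts calls to a black box. There the function is untrusted, and privacy must hold even if its claimed sensitivity is false. Our lower bounds hold when the sensitivity bound is guaranteed.

Several ingredients of our proofs are borrowed. Reweighting one batch of Gaussian calls to learn a smoothed function on a ball comes from parallel convex optimization [11, 12]. Lemma 2 modifies the exponential mechanism [13], and its last step is a moment form of advanced composition [14]. Inequality (6) is the first-order condition known from log-optimal portfolios [15]. Lemma 1 combines Assouad's method with Hadamard reconstruction [16].

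## 8 Appendix

**Proof of Lemma 1.** Draw $S$ uniformly and $\hat\pi\sim P_S$. Let $S'$ be an independent draw from the posterior of $S$ given $\hat\pi$. Then $(S',\hat\pi)$ has the same law as $(S,\hat\pi)$.

By convexity, the laws of $\hat\pi$ given $S_j=1$ and given $S_j=-1$ are within TV distance $7/8$. Writing $w_j=\mathbb P(S_j=1\mid\hat\pi)$, we get
$$
\mathbb P(S_j\ne S'_j)=\mathbb E[2w_j(1-w_j)]\ge\mathbb E\min\{w_j,1-w_j\}\ge1/16 .
$$

Fix a block $i$, and draw $t$ uniformly from $\{1,\dots,n\}$. Put $Z=\langle H_t,S^i\rangle/\sqrt n$ and $\chi=\chi_t(S^i)$, and define $Z',\chi'$ likewise from $S'$. Orthogonality of the Hadamard rows gives $\mathbb E(Z-Z')^2\ge1/4$.

Moreover, $|Z-4\chi|=(|Z|-4)_+\le Z^2/16$ and $\mathbb EZ^4\le3$. By Minkowski's inequality,
$$
4\big(\mathbb E(\chi-\chi')^2\big)^{1/2}\ge\frac12-\frac{\sqrt3}8>\frac14 .
$$
Since $|\chi-\chi'|\le2$, it follows that $\mathbb E|\chi-\chi'|\ge1/512$. Summing over the blocks and using the triangle inequality,
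$$
2\,\mathbb E\|\hat\pi_t-\Pi(S)_t\|_1\ge\mathbb E\|\Pi(S)_t-\Pi(S')_t\|_1
\ge\frac{2\lfloor m/2\rfloor}m\cdot\frac\gamma{512}\ge\frac\gamma{768}.\qquad\square
$$

**Lemma 3.** *Let $P,P'$ be positive distributions on a finite set, let $\ell=\log(P/P')$, and let $p>1$. Define $k$ by $e^k=\mathbb E_{P'}[e^{p\ell}]\,\mathbb E_P[e^{-p\ell}]$. Then $k\ge0$, and for $0<\alpha\le(p-1)/2$,*
$$
\log\mathbb E_Pe^{(\alpha-1)\ell}=\log\mathbb E_{P'}e^{\alpha\ell}\le\frac{2\alpha^2(k+4)^2}{(p-1)^2}.
$$

*Proof.* By Jensen's inequality, both factors defining $e^k$ are at least one. Hence $k\ge0$, and each factor is at most $e^k$.

From now on, expectations are under $P'$. We have $\mathbb Ee^{(p-1)\ell}\le e^k$ and $\mathbb Ee^{-(p-1)\ell}=\mathbb E_Pe^{-p\ell}\le e^k$. So $W=(p-1)|\ell|$ satisfies $\mathbb Ee^W\le2e^k$.

Put $s=\alpha/(p-1)\le1/2$ and $a=s(k+4)$. If $a\ge1$, then $\log\mathbb Ee^{\alpha\ell}\le s\log(2e^k)\le a\le a^2$.

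Suppose $a<1$. The function $y\mapsto(\log y+3)^4$ is concave on $[1,\infty)$, so $\mathbb EW^4\le(k+4)^4$. Also $(\mathbb Ee^{2sW})^{1/2}\le(2e^k)^s\le e$. Using $e^y\le1+y+y^2e^{|y|}/2$, the inequality $\mathbb E\ell\le0$, and Cauchy–Schwarz,
$$
\mathbb Ee^{\alpha\ell}\le1+\frac{s^2}2(\mathbb EW^4)^{1/2}(\mathbb Ee^{2sW})^{1/2}\le1+\frac e2a^2\le e^{2a^2}.\qquad\square
$$
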